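# Prior-Free Robust PCA: Algorithm and Exact Bounded-Degree Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust PCA separates a low-rank matrix from entrywise corruptions. Bayesian-inspired methods have been observed to succeed far outside the range of convex relaxation. We ask how far this range extends and whether prior knowledge is needed to reach its boundary. The setting is square matrices whose rank is a fixed fraction $\alpha$ of the dimension, with uniformly random singular vectors and i.i.d. corruptions. Recovery means vanishing asymptotic mean squared error. For Gaussian factors, and corruptions with infinite support and an exponential moment, we compute exactly the least error of polynomial estimators of bounded degree, including those that know both priors. Whenever this error is zero, an efficient algorithm that knows neither the rank nor either prior also recovers the matrix. For the worst spectrum, the transition occurs where $\alpha(2-\alpha)$ equals an explicit Fisher information functional of the corruption law. We also prove that nuclear norm completion, although told the corrupted locations, fails once their fraction exceeds $(1-\alpha)^3$. The prior-free algorithm tolerates any fraction below $(1-\alpha)^2$ if the outlier magnitudes are sufficiently spread out.

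## 1 INTRODUCTION

Robust PCA (RPCA) asks for a low-rank matrix $\mathbf Z$ given

$$\mathbf Y=\mathbf Z+\mathbf E\in\mathbb R^{n\times n},\tag{1}$$

where $\mathbf E$ contains gross errors at unknown locations. The standard convex method is principal component pursuit [1]. Methods are usually compared on a phase diagram whose axes are the rank fraction $\alpha$ and the outlier fraction $\rho$.

Oh, Matsushita, Kweon and Wipf [2] reported that a pseudo-Bayesian method, built on a Kronecker-sum covariance and a log-determinant, greatly enlarges the success region without prior knowledge. In their experiments it even outperformed convex matrix completion (MC), which is given the outlier locations. Message passing did well when its prior was correct and poorly otherwise. These observations raise three questions. Where does the attainable region end? Does knowledge of the priors enlarge it? Does the advantage over convex MC persist in high dimensions?

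We study these questions when $\mathbf Z$ has uniformly random singular vectors and the entries of $\mathbf E$ are i.i.d. with law $F$. Let $I(v)$ be the Fisher information for location of $F*\mathcal N(0,v)$, and put

$$\kappa=\alpha(2-\alpha),\qquad \kappa_*(F)=\inf_{v>0}vI(v).\tag{2}$$

Here $\kappa$ is the number of parameters of $\mathbf Z$ per entry. The contributions are as follows.

- For Gaussian-factor matrices, we determine the exact asymptotic error of bounded-degree polynomial estimators (Theorem 2). The lower bound needs $F$ to have all moments and infinite support. Equality needs an exponential moment.
- We give an algorithm whose only inputs are $\mathbf Y$ and an accuracy parameter, and which recovers $\mathbf Z$ whenever such polynomials can (Theorem 1). Its analysis holds for every $F$.
- We show that the algorithm succeeds for every bounded limiting spectrum if $\kappa<\kappa_*(F)$. If $\kappa>\kappa_*(F)$, the lower bound is positive for the Gaussian-product benchmark of [2] at large signal strength (Theorem 3).
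- At every $\alpha\in(0,1)$, we exhibit outlier laws for which the algorithm succeeds and convex MC fails (Section 5).

As in the experiments of [2], success means reaching any prescribed mean squared error, not exact equality at finite $n$. The lower bound concerns every fixed degree and does not cover all polynomial-time algorithms. The algorithm analyzed here is not that of [2].

## 2 RECENT WORK

Alternating between divergence-corrected denoisers is the principle of orthogonal message passing [3]. It was developed for compressive RPCA, together with scalar recursions for its error, in [4]. For rotationally invariant signals in i.i.d. non-Gaussian noise, the closest works are [5] and [6]. The former computes the small-noise behavior of spectral denoising, including the Gaussian-product case. The latter proves a Gaussian equivalence for entrywise denoising followed by spectral denoising. Our algorithm belongs to this family, and we do not claim the alternating architecture or the equivalence principle as new. Its two steps are versions of score matching [7] and rotationally invariant estimation [8].

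Polynomial lower bounds for estimation were developed in [9]. Montanari and Wein [10] proved that message passing is optimal among bounded-degree polynomials at rank one, by reducing to tree diagrams. Semerjian [11] studied orthogonally equivariant polynomials at proportional rank. Model (1) has only permutation symmetry, so many more polynomials must be excluded. We show that series-parallel graphs take over the role of trees. To our knowledge, the resulting optimality theorem and its prior-free attainment are new.

The equation $vI(v)=\kappa$ also governs optimal M-estimation in linear regression with $\kappa$ parameters per observation [12]. Our proofs use ideas from graph matrices [13], diagram expansions of iterative algorithms [14], and free Appell polynomials [15].

## 3 A PRIOR-FREE ALGORITHM

Write $|\mathbf A|=\|\mathbf A\|_{\mathcal F}/n$. If $\mathbf A=\sqrt n\,\mathbf U\,\mathrm{diag}[s_k]\mathbf V^\top$ is a singular value decomposition, let $\nu_{\mathbf A}$ be the uniform measure on the $2n$ points $\pm s_k$. For odd $g$ put $g[\mathbf A]=\sqrt n\,\mathbf U\,\mathrm{diag}[g(s_k)]\mathbf V^\top$. Define

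$$d_\nu(g)=\iint\frac{g(x)-g(y)}{x-y}\,d\nu(x)\,d\nu(y).$$

The divergence of $\mathbf A\mapsto g[\mathbf A]$ is $n^2d_{\nu_{\mathbf A}}(g)$, up to $O(n)$ diagonal terms [16].

**Basic Model:** The following assumptions hold throughout.

- $\mathbf Z$ is invariant in law under left and right orthogonal multiplication. Its rank $r$ satisfies $r/n\to\alpha\in(0,1)$.
- $\nu_{\mathbf Z}$ converges in probability, in quadratic Wasserstein distance, to a compactly supported law $\mu$.
- $\mathbf E$ is independent of $\mathbf Z$ and has i.i.d. entries with a fixed law $F$.

A *Gaussian-factor model* is the special case

$$\mathbf Z=n^{-1/2}\,\mathbf P\,\mathrm{diag}[\sigma_1,\dots,\sigma_r]\,\mathbf Q^\top.\tag{3}$$

Here $\mathbf P,\mathbf Q$ are independent standard Gaussian matrices, the $\sigma_a>0$ are uniformly bounded, and $n^{-1}\sum_a\sigma_a^k\to m_k$ for even $k$. Set $m_k=0$ for odd $k$. The benchmark of [2] has equal $\sigma_a$.

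**Update Rules:** Each step applies a correction of small norm and unit average divergence. This normalization removes the need to estimate any variance.

For the entrywise step, fix a list $\psi_1=\tanh,\psi_2,\psi_3,\dots$ whose remaining members enumerate $\sin\omega x$ and $\cos\omega x$ over rational $\omega>0$.

The spectral step follows the gradient of

$$\log\left|(\mathbf H\otimes\mathbf I+\mathbf I\otimes\mathbf H)^2+\eta^2\mathbf I\right|,\qquad \mathbf H=\frac1{\sqrt n}\begin{bmatrix}\mathbf 0&\mathbf R\\ \mathbf R^\top&\mathbf 0\end{bmatrix},$$

where the bars denote a determinant. Like the objective of [2], this is a symmetric, non-separable function of a Kronecker sum. Its gradient is a multiple of $g[\mathbf R]$, where

$$g(x)=\int\frac{x-y}{(x-y)^2+\eta^2}\,d\nu_{\mathbf R}(y).\tag{4}$$

---

**Algorithm 1** Prior-Free Robust PCA.

**Input:** $\mathbf Y$ and an integer $K$. Set $\mathbf X=\mathbf 0$ and $\eta=1/K$.

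**Repeat $K$ times:**

1. Over the entries of $\mathbf Y-\mathbf X$, compute the covariance matrix $\mathbf C$ of $(\psi_1,\dots,\psi_K)$ and the mean $\mathbf b$ of $(\psi_1',\dots,\psi_K')$.
2. Minimize $\mathbf a^\top(\mathbf C+\mathbf I/K)\mathbf a$ subject to $\mathbf a^\top\mathbf b=1$. Let $\psi$ be $\sum_ka_k\psi_k$ minus its empirical mean.
3. Set $\mathbf R=\mathbf X+\psi(\mathbf Y-\mathbf X)$, applying $\psi$ entrywise.
4. Set $\mathbf X=\mathbf R-g[\mathbf R]/d_{\nu_{\mathbf R}}(g)$, with $g$ from (4).

**Output:** The estimate $\mathbf X$ and its companion $\mathbf R$.

---

The denominator in step 4 is positive (Appendix B). A round costs one SVD and $O(K^2n^2+K^3)$ further operations.

## 4 ANALYSIS

The analysis pairs classical and free Fisher information. Let $\Phi(\nu)=\frac{4\pi^2}{3}\int p^3$ if $\nu$ has a density $p\in L^3$, and $\Phi(\nu)=\infty$ otherwise. When $\Phi(\nu)$ is finite, $h_\nu(x)=\mathrm{p.v.}\int(x-y)^{-1}d\nu(y)$ satisfies [17]

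$$d_\nu(g)=2\int gh_\nu\,d\nu,\qquad \Phi(\nu)=4\int h_\nu^2\,d\nu,\qquad d_\nu(g)^2\le\Phi(\nu)\int g^2d\nu.\tag{5}$$

Let $\nu_u$ be the free convolution of $\mu$ with the semicircle law of variance $u$. It is the limit of $\nu_{\mathbf Z+\sqrt u\mathbf G'}$ for an independent standard Gaussian matrix $\mathbf G'$ [18]. Define

$$s(v)=\frac1{I(v)}-v,\qquad t(u)=\frac1{\Phi(\nu_u)}-u,\qquad v_0=\int x^2d\mu.$$

We use the variational formula $1/I(v)=\inf\{\mathbb E\psi^2:\psi\in C_c^1,\ \mathbb E\psi'=1\}$ under $F*\mathcal N(0,v)$, which also defines $s(0)$.

The classical and free Stam inequalities [17], [19] say that reciprocal information is superadditive under the respective convolutions. Hence $s$ and $t$ are nonnegative and nondecreasing. Moreover $t\le v_0$ by (5), and $t(0)=0$ because $\mu$ has an atom. Put

$$v_*=\sup\{v\ge0:t(s(v))\ge v\},\qquad u_*=s(v_*),\qquad e_*=\frac{u_*v_*}{u_*+v_*},$$

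with $0/0=0$. Monotonicity gives $t(u_*)=v_*$, so $e_*=0$ exactly when $v_*=0$.

**Attainable Error:** Let $\hat{\mathbf Z}_\theta=(1-\theta)\mathbf X+\theta\mathbf R$.

**Theorem 1.** *In the basic model, for every $F$ and fixed $K,\theta$, the error $|\hat{\mathbf Z}_\theta-\mathbf Z|^2$ converges in probability to a constant $e_K(\theta)$, and*

$$\limsup_{K\to\infty}e_K(\theta)\le(1-\theta)^2v_*+\theta^2u_*.$$

*The minimum of the right side is $e_*$. In particular, if $e_*=0$ then $e_K(0)\to0$.*

When $e_K(0)\to0$ we say that Algorithm 1 *recovers* $\mathbf Z$. This uses no prior information. When $e_*>0$, only the optimal final weight $\theta$ depends on the model.

**Optimality:** Let $\mathrm{MSE}_{n,D}$ be the infimum of $\mathbb E|f(\mathbf Y)-\mathbf Z|^2$ over maps whose entries are polynomials of degree at most $D$. The coefficients may depend arbitrarily on $n$, $F$ and the law of $\mathbf Z$.

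**Theorem 2.** *In a Gaussian-factor model, suppose that $F$ has all moments and infinite support. Then for every fixed $D$,*

$$\lim_{n\to\infty}\mathrm{MSE}_{n,D}\ge e_*.$$

*If also $\int e^{c|x|}dF<\infty$ for some $c>0$, then $\lim_{D\to\infty}\lim_{n\to\infty}\mathrm{MSE}_{n,D}=e_*$.*

Thus, within this class of estimators, knowing the rank, the spectrum and the outlier law does not enlarge the recovery region beyond that of Algorithm 1.

**Worst-Case Spectrum:** Put

$$\bar v=\sup\{v>0:vI(v)\le\kappa\},\qquad \underline v=\sup\{v>0:vI(v)<\kappa\},$$

with $\sup\emptyset=0$. Both are finite, since $vI(v)\to1$ as $v\to\infty$. By monotonicity in $\kappa$, they agree for all but countably many $\kappa$.

**Theorem 3.** *(a) In the basic model, $v_*\le\bar v$ and $\limsup_Ke_K(\kappa)\le(1-\kappa)\bar v$. In particular, if $\kappa<\kappa_*(F)$, Algorithm 1 recovers $\mathbf Z$ for every $\mu$.*

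*(b) In model (3) with all $\sigma_a=L$, we have $\liminf_{L\to\infty}e_*\ge(1-\kappa)\underline v$. In particular, suppose that $\kappa>\kappa_*(F)$ and that $F$ has all moments and infinite support. Then for large $L$ the limiting error of bounded-degree polynomials is bounded away from zero, uniformly in the degree.*

Recovery is stable. If $\kappa<\kappa_*=\kappa_*(F)$ and Gaussian noise of variance $\lambda$ is added, the new information satisfies $vI(v+\lambda)\ge\kappa_*v/(v+\lambda)$. Hence $\bar v\le\lambda\kappa/(\kappa_*-\kappa)$.

## 5 PHASE TRANSITIONS

Now let $F=(1-\rho)\delta_0+\rho F_1$ with $F_1(\{0\})=0$. Convex MC minimizes the nuclear norm subject to agreement with $\mathbf Y$ on the uncorrupted entries.

**Proposition 4.** *In the basic model, if $\rho>(1-\alpha)^3$, then with probability tending to one $\mathbf Z$ is not a solution of convex MC.*

**Corollary 5.** *In the basic model, Algorithm 1 recovers $\mathbf Z$ in each of these cases:*

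1. *$2\rho\log(e/\rho)<(1-\alpha)^2$, with $F_1$ arbitrary.*
2. *$\rho<(1-\alpha)^2$, and under $F_1$ the variable $\log|E|$ has a density bounded by a sufficiently small constant depending on $(\alpha,\rho)$.*

At $\rho=(1-\alpha)^2$ the number of clean entries equals the number of parameters. For sufficiently spread amplitudes, the algorithm therefore approaches this counting bound and passes the limit of convex MC at every $\alpha$. For $\alpha$ close to one it passes that limit for every amplitude law.

## 6 CONCLUSION

In the random model studied here, the bounded-degree limit of RPCA is set by a fixed point coupling two Fisher informations, and its recovery region can be reached without prior knowledge. The advantage over convex MC reported in [2] does occur in the high-dimensional limit. Lower bounds for growing degree, and the corresponding results for deterministic singular vectors, are not addressed here.

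## APPENDIX

### A. Series-Parallel Calculus

Our graphs have row vertices and column vertices, edges between opposite types, and two distinct ordered roots. Non-root vertices are not isolated, and $w(\beta)$ denotes their number.

A graph is *series-parallel* (SP) if it is built from single edges by series and parallel composition. Call it *split* if some vertex separates its roots, and *solid* otherwise. We use the following standard facts [20].

- Every vertex of an SP graph lies on a simple path between the roots. Deleting one root therefore leaves a connected graph. So does deleting both roots of a split graph.
- An SP graph is uniquely a series composition, or *word*, of solid *letters*. It is also uniquely a parallel composition of *components*, each a single edge or a split graph.
- Ignoring types, the SP property is unaffected by subdividing or duplicating edges, or by the reverse operations.

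**Graph Matrices:** Realize $\mathbf Z$ with the same ordered singular vectors as a standard Gaussian matrix $\mathbf G$, independent of $\mathbf E$. By convergence of quantile functions, $\mathbf Z$ is approximated arbitrarily well in $|\cdot|$ by $q[\mathbf G]$ with $q$ an odd polynomial.

Let $\xi_{ij}=(E_{ij},G_{ij},G'_{ij})$. A *shape* is a simple graph whose edges carry mean-zero labels $\ell_e(\xi)$. Each label is a polynomial in $(G,G')$ whose coefficients are bounded functions of $E$. Set

$$\mathbf M_\beta(i,j)=n^{-w(\beta)/2}\sum_\phi\prod_e\ell_e(\xi_{\phi(e)}),$$

summing over injective, type-preserving assignments of indices that send the roots to $i,j$. Let $\langle\beta,\gamma\rangle$ be the sum, over isomorphisms $\pi$ preserving roots and types, of $\prod_e\mathbb E[\ell_e\ell_{\pi e}]$. This is the limit of $\mathbb E[\mathbf M_\beta(i,j)\mathbf M_\gamma(i,j)]$ for distinct root indices.

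**Lemma 1.** *The entries of $\mathbf M_\beta$ have bounded moments. If $\beta$ is SP, then $n^{-1}\mathbb E\,\mathrm{tr}(\mathbf M_\beta\mathbf M_\beta^\top/n)^q=O(1)$ for every integer $q\ge1$.*

*Proof.* In a nonzero term of an entry moment, every non-root index occurs at least twice. This proves the first claim.

For the second we follow [13]. Color each index randomly by a vertex of $\beta$ of its type. Then $\mathbf M_\beta$ is a constant times the average of its color-respecting versions, so by convexity we may fix a coloring.

The trace involves $2q$ copies of $\beta$, and every edge must coincide with another copy of itself. Fix a path of length $l$ between the roots. Its copies form a closed walk with at most $ql$ distinct edges, hence at most $ql+1$ indices. Each of the other $w-l+1$ vertices uses at most $q$ indices. The total, $q(w+1)+1$, is the normalizing exponent. ∎

Write $\approx$ when the difference has $\mathbb E|\cdot|^2\to0$. Let $\beta^\top$ be $\beta$ with its roots exchanged.

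**Lemma 2.** *(a) Let $\beta$ be split, with a row root and a column root. Let $\gamma$ have the same root types and be SP or edgeless, with split components $\gamma_k$. Then the entrywise product satisfies*

$$\mathbf M_\beta\circ\mathbf M_\gamma\approx\mathbf M_{\beta\parallel\gamma}+\sum_k\langle\beta,\gamma_k\rangle\mathbf M_{\gamma\setminus\gamma_k}.$$

*(b) If $\beta$ is solid and $\gamma=\gamma_1\cdots\gamma_l$ is a word, then*

$$n^{-1/2}\mathbf M_\beta\mathbf M_\gamma\approx\mathbf M_{\beta\gamma}+\langle\beta^\top,\gamma_1\rangle\mathbf M_{\gamma_2\cdots\gamma_l},$$

*where the empty word stands for $\sqrt n\,\mathbf I$.*

*Proof.* Group terms by the additional coincidences between vertices of $\beta$ and vertices of $\gamma$, and suppose there are $k$ coincident pairs. On each doubled edge, write the product of labels as its mean plus a centered label. Choosing the mean deletes the edge. If $z$ non-root vertices become isolated, the term is $O(n^{(z-k)/2})$ times a graph matrix. Call a pair *bad* if it contains a root or does not become isolated.

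(a) Only coincident vertices can become isolated, so a surviving term has no bad pair. By connectivity, either nothing coincides or $\beta$ is matched isomorphically to one split component of $\gamma$. These are the displayed terms.

(b) Consider an entry with distinct outer indices $i,j$, and let $x$ be the summed middle vertex. Now $x$ can also become isolated.

If it does not, a surviving term has no bad pair. The coincident vertices then form a union of components of $\beta-x$ that excludes $i$, so there are none. This gives $\mathbf M_{\beta\gamma}$.

If $x$ becomes isolated, the boundary in $\beta$ of the isolated set is nonempty and consists of bad pairs. A surviving term has exactly one. Since $\beta$ is solid, this boundary vertex is $i$. Thus all of $\beta$ is matched to the part of $\gamma$ between $x$ and a separating vertex. That part is solid, so it is $\gamma_1$. This gives the second term when $l\ge2$.

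On the diagonal, only terms of order $\sqrt n$ affect $|\cdot|$. They require $x$ and all pairs to become isolated, which forces an isomorphism of $\beta^\top$ with $\gamma$. This gives the second term when $l=1$. ∎

By Lemma 1 and interpolation, the errors also vanish in every entrywise moment in (a), and in every normalized Schatten moment in (b). Both rules can therefore be iterated.

**The Limit Space:** Let $\mathcal H$ be the Hilbert space generated by SP shapes from a row root to a column root. Split and solid shapes are orthogonal. Let $\mathcal G$ be the closed span of the split shapes and the single edge labeled $G$.

Write $\mathbf A\simeq A\in\mathcal H$ if, for every $\delta>0$, some finite combination $A_0$ within $\delta$ of $A$ satisfies $\mathbb P(|\mathbf A-\mathbf M_{A_0}|>2\delta)\to0$. By Lemma 2(b), $\mathbf Z$ has a limit in $\mathcal G$.

Lemma 2(a) is the recursion for Gaussian Wick products. It identifies $\mathcal H$ with the mean-zero $L^2$ functions of $\xi$ and of an independent Gaussian family indexed by split shapes. In particular, $\mathcal G$ is a jointly Gaussian space independent of $E$.

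By Lemma 1, an SP graph matrix has operator norm $o(n)$ in probability, so its average entry tends to zero. Averages of entrywise polynomials therefore converge to their expectations, and $\simeq$ preserves inner products.

Now let $\mathbf D\simeq D\in\mathcal G$. Let $h(e,x)$ be uniformly Lipschitz in $x$, with $h(e,0)$ bounded. The method of moments and the density of polynomials in Gaussian $L^2$ give

$$n^{-2}\sum_{ij}h(E_{ij},D_{ij})\to\mathbb Eh(E,D),\qquad h(\mathbf E,\mathbf D)\simeq h(E,D)\ \text{ if }\mathbb Eh(E,D)=0.\tag{6}$$

Let $\Pi\mathbf A$ denote $\mathbf A$ projected on both sides onto the orthogonal complements of the singular subspaces of $\mathbf Z$.

**Lemma 3.** *Suppose $\mathbf N\simeq N\perp\mathcal G$ and $\|N\|^2=u$. Then $\nu_{\mathbf Z+\mathbf N}\to\nu_u$ and $|\Pi\mathbf N|^2\to(1-\kappa)u$. For smooth, odd, Lipschitz $g$, both*

$$g[\mathbf Z+\mathbf N]-d_{\nu_u}(g)\mathbf N\qquad\text{and}\qquad\Pi\mathbf N-(1-\kappa)\mathbf N$$

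*have limits in $\mathcal G$.*

*Proof.* First let $\mathbf N$ be a finite combination of solid graph matrices. Lemma 2(b) expands any alternating product of $\mathbf G,\mathbf N$ and their transposes into words in $G,N$. The coefficients depend only on $u$. So do the inner products of the words, which factor over letters. All these quantities are therefore the same as for $\mathbf N=\sqrt u\,\mathbf G'$.

Among words of odd length, only the one-letter word $N$ lies outside $\mathcal G$. For odd polynomials $p,q$, its coefficient in $p[q[\mathbf G]+\mathbf N]$ is, by Gaussian integration by parts, the limiting normalized divergence. The spectral moments of $q[\mathbf G]+\mathbf N$ also agree with the Gaussian case.

Approximate $g$ in $C^1$ by $p$ on an interval containing the limiting spectrum. Approximate the two projections in $\Pi$, in normalized Schatten 8-norm, by polynomials in $\mathbf G\mathbf G^\top/n$ and $\mathbf G^\top\mathbf G/n$. For Gaussian $\mathbf N$, the coefficient of $N$ in $\Pi\mathbf N$ is $(1-\alpha)^2=1-\kappa$.

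Finally, $g[\cdot]$ and $\Pi$ are Lipschitz in Frobenius norm, uniformly in $n$. Together with the Hoffman–Wielandt inequality, this lets us pass to general $\mathbf Z$ and $\mathbf N$. ∎

### B. Proof of Theorem 1

We show inductively that $\mathbf Z-\mathbf X\simeq D\in\mathcal G$. Write $v=\|D\|^2$. Initially $v=v_0$.

**Entrywise Step:** By (6), $\mathbf C$ and $\mathbf b$ converge, and the limit of $b_1$ is positive. Hence $\psi$ converges uniformly to a deterministic function with $\mathbb E\psi(E+D)=0$ and $\mathbb E\psi'(E+D)=1$. Therefore

$$\mathbf R-\mathbf Z\simeq N=\psi(E+D)-D.$$

Gaussian integration by parts gives $N\perp\mathcal G$ and $u:=\|N\|^2=\mathbb E\psi^2-v$.

Let $s_K(v)+v$ be the limiting minimum in step 2, so that $u\le s_K(v)$. The functions $s_K$ are continuous and decrease with $K$. Trigonometric polynomials approximate any $C_c^1$ function and its derivative boundedly and pointwise, so $\lim_Ks_K\le s$.

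**Spectral Step:** Let $P$ denote convolution with the Cauchy kernel of width $\eta/2$. For any law $\nu$, the function (4) is $g=Pf$ with $f=h_{P\nu}$.

We claim that $d_\nu(Pf)=d_{P\nu}(f)$. For $\varphi(x)=(x-z)^{-1}$ with $\operatorname{Im}z<0$, we have $P\varphi(x)=\varphi(x+i\eta/2)$. Thus both $d_\nu(P\varphi)$ and $d_{P\nu}(\varphi)$ equal $-(\int P\varphi\,d\nu)^2$. The claim follows because $f$ is the real part of a mixture of such functions.

By (5) and Jensen's inequality,

$$d_\nu(g)=\tfrac12\Phi(P\nu)>0,\qquad\int g^2d\nu\le\int f^2\,d(P\nu)=\tfrac14\Phi(P\nu).$$

The empirical $g$ converges uniformly to its version for $\nu_u$. By Lemma 3, the new error

$$\mathbf Z-\mathbf X=g[\mathbf R]/d_{\nu_{\mathbf R}}(g)-(\mathbf R-\mathbf Z)$$

has a limit $D'\in\mathcal G$, which completes the induction. Since $D'\perp N$,

$$\|D'\|^2\le t_K(u):=1/\Phi(P\nu_u)-u.$$

The $t_K$ are continuous. They decrease to $t$, because Cauchy convolution is an approximate identity and a contraction semigroup on $L^3$. Orthogonality also gives $e_K(\theta)=(1-\theta)^2\|D'\|^2+\theta^2u$ in the last round.

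**The Limit in $K$:** If $x_K\to x$, the properties above imply $\limsup s_K(x_K)\le s(x)$ and $\limsup t_K(x_K)\le t(x)$, also along subsequences. Since $t\le v_0$, compactness shows that for large $K$ every round has $v\le v_0+1$.

Let $w_l$ be the limit superior, over $K$, of $v$ after round $K-l$. Then $w_l\le t(s(w_{l+1}))$. So $w=\sup_lw_l$ satisfies $w\le t(s(w))$, and hence $w\le v_*$. The final value of $u$ has limit superior at most $s(v_*)=u_*$. ∎

### C. Proof of Theorem 2

**Step 1: A Basis.** By symmetry and convexity, it suffices to estimate $Z_{11}$ by polynomials invariant under permutations of the other rows and columns.

Define Wick products $:\!Y_{e_1}\cdots Y_{e_k}\!:$ as the derivatives at zero of the formal series $e^{\langle\mathbf T,\mathbf Y\rangle}/\mathbb Ee^{\langle\mathbf T,\mathbf Y\rangle}$. Each is a monomial plus terms of lower degree. Multiplying two such series shows that the expected product of two Wick products is a sum of products of joint cumulants. The sum runs over partitions of the factors in which every block meets both products.

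A *diagram* is an unlabeled multigraph of the kind in Appendix A. Put

$$b_\beta=n^{-w(\beta)/2}\sum_\phi:\!\prod_eY_{\phi(e)}\!:.$$

Diagrams with at most $D$ edges, rooted at row 1 and column 1, span the invariant polynomials.

**Step 2: Inner Products.** Cumulants of $\mathbf Y$ are sums of those of $\mathbf E$ and $\mathbf Z$. A cumulant of $\mathbf E$ vanishes unless all its edges coincide.

By the Gaussian pairing formula, a cumulant of $k$ entries of (3) is $n^{1-k/2}(m_k+o(1))$ times the number of *tours*. A tour pairs the edge ends at common rows and at common columns so as to form a single cycle. It has $k$ such pairs, called *corners*. In spectral moments, this formula leaves exactly the noncrossing partitions in the limit. So $\mu$ is the free compound Poisson law with free cumulants $m_k$ [21].

Expand $\mathbb E[b_\beta b_\gamma]$ according to which vertices are shared, counting the roots as shared. With $U$ unshared vertices, the normalized number of assignments is $(1+o(1))n^{U/2}$.

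An $\mathbf E$-block has only shared endpoints. A tour meets both diagrams, so at least two of its corners are at shared vertices. Every unshared vertex carries a corner. Consequently

$$U\le\sum_{\text{tours}}(k-2),$$

and every term is bounded.

Equality holds exactly when every unshared vertex has degree two and every tour consists of one *strand* of $\beta$ and one of $\gamma$. A strand is a path, possibly closed, whose ends are shared and whose interior is not. Call these terms *tight*. Thus $\mathbb E[b_\beta b_\gamma]$ converges to a sum $(\beta,\gamma)$ over tight terms. Strands of lengths $p,q$ contribute $m_{p+q}$, and $\mathbf E$-blocks contribute cumulants of $F$. The same calculation applies to roots of any types.

**Step 3: Reduction to SP Diagrams.** The limiting Gram matrix is nonsingular. To see this, take a nonzero combination $\sum a_\beta b_\beta$ of degree $d$ and condition on $\mathbf Z$. Its top-degree part in $\mathbf E$ has the same coefficients as its top-degree part in $\mathbf Y$.

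Expand in products of the monic orthogonal polynomials of $F$. These have positive norms because the support is infinite. For large $n$ the squared norm is therefore at least a positive constant times $\sum a_\beta^2$, summed over diagrams with $d$ edges. Hence $\mathrm{MSE}_{n,D}$ converges to the minimum of the limiting quadratic problem.

In a tight term, suppressing unshared vertices and merging parallel edges turns $\beta$ and $\gamma$ into the same graph. So SP diagrams are orthogonal to all others.

Write $\epsilon$ for the single edge. Then $Z_{11}=b_\epsilon-(E_{11}-\mathbb EE_{11})$. The last variable is orthogonal to $b_\beta$ unless $\beta$ consists only of edges joining the roots. Thus only SP diagrams matter. Below, $\|Z-X\|$ denotes the limiting distance.

**Step 4: Parallel Composition.** In a tight term, a split component either reduces to one strand or retains a connected set of non-root vertices. In both cases it is matched with exactly one component of the other diagram.

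Fix a finite family $\mathcal S$ of split diagrams. Take centered Gaussian variables $\zeta$ and $(X_\gamma)_{\gamma\in\mathcal S}$, independent of $E$, with the limiting covariances of $Z_{11}$ and $(b_\gamma)$. By the preceding paragraph, parallel compositions of edges and members of $\mathcal S$ have the same inner products as the corresponding Wick products of $E+\zeta$ and the $X_\gamma$. Their inner products with the target agree too, with $\zeta$ in place of $Z_{11}$.

Let $v=\operatorname{Var}(\zeta\mid X)$, the squared distance from $Z$ to the span of $\mathcal S$. Suppose $v>0$, and put $\Delta=\zeta-\mathbb E[\zeta\mid X]$. Estimating $\zeta$ amounts to estimating $\Delta$ from $E+\Delta$. Every combination $f$ of these parallel compositions therefore satisfies

$$\|Z-f\|^2\ge v-v^2I(v)=\frac{v\,s(v)}{v+s(v)}.\tag{7}$$

Now let $f$ be a combination of solid diagrams only, and let $c(f)$ be its coefficient of $\epsilon$. Its expected derivative is $c(f)$ in $E+\zeta$ and zero in each $X_\gamma$. So $f-c(f)\zeta$ is orthogonal to all the Gaussian variables. Its squared norm is $(f,f)'$, where

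$$(f,f')'=(f,f')-m_2\,c(f)c(f').$$

The variable $f-c(f)\mathbb E[\zeta\mid X]$ is a function of the independent variables $E+\Delta$ and $X$. Its squared norm is $(f,f)'+c(f)^2v$, and its expected derivative in $E+\Delta$ is $c(f)$. The Cramér–Rao inequality yields

$$(f,f)'\ge c(f)^2s(v).\tag{8}$$

**Step 5: Series Composition.** Set $c=0$ on letters whose roots have the same type.

A junction of a word can be unshared only if both adjacent letters are single edges. Shared junctions must match shared junctions, since they are exactly the shared vertices that separate the roots. A tight term between two words thus cuts them into the same number of consecutive segments. A pair of segments with $p$ and $q$ letters contributes

$$m_{p+q}\prod_{\text{letters}}c\;+\;\mathbf 1_{p=q=1}\,(\text{letter},\text{letter})'.\tag{9}$$

This rule is multilinear in the letters.

Take a letter combination $f$ with $c(f)=1$ and $(f,f)'=u$. Let $f^l$ be the alternating word $ff^\top f\cdots$ of length $l$. The free cumulants of $\nu_u$ are $k_j=m_j+u\mathbf 1_{j=2}$, so (9) gives

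$$\sum_{l,l'\ge0}(f^l,f^{l'})z^lw^{l'}=\Big(1-\sum_{p,q\ge1}k_{p+q}z^pw^q\Big)^{-1}.\tag{10}$$

Let $\mathcal K(z)=z^{-1}+\sum_jk_jz^{j-1}$, so that $\int(\mathcal K(z)-x)^{-1}d\nu_u(x)=z$ for small $z$. Define the free Appell polynomials by

$$\sum_lA_l(x)z^l=\frac1{z(\mathcal K(z)-x)}.$$

By partial fractions, the integral of the product of this series at $z$ and at $w$ is $(z-w)/[zw(\mathcal K(w)-\mathcal K(z))]$. This equals (10). Applying $d_{\nu_u}$ to the series gives $z$. Hence

$$(f^l,f^{l'})=\int A_lA_{l'}\,d\nu_u,\qquad d_{\nu_u}(A_l)=\mathbf 1_{l=1}.\tag{11}$$

Let $X$ be any combination of split diagrams. Take a finite-dimensional space of letters that contains $\epsilon$ and all letters of $X$, and is closed under transposition. Among its row-to-column elements, choose $f$ to minimize $u=(f,f)'$ subject to $c(f)=1$. Then $\ker c$ is orthogonal to $f$ under $(\cdot,\cdot)'$.

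Expand each letter of $X$ as a multiple of $f$ or $f^\top$ plus an element of $\ker c$. By (9), words containing an element of $\ker c$ are orthogonal to every $f^l$. The remaining part of $X$ has the form $\sum_{l\ge3}a_lf^l$.

Also $(f,X)=(\epsilon,X)$ by (9), and $(f,f)=m_2+u$. Using (11) and (5),

$$\|Z-X\|^2+u=(f-X,f-X)\ge\int\Big(A_1-\sum_{l\ge3}a_lA_l\Big)^2d\nu_u\ge\frac1{\Phi(\nu_u)}.\tag{12}$$

That is, $\|Z-X\|^2\ge t(u)$.

**Step 6: Induction.** We may assume $v_*>0$. We claim that $\|Z-X\|^2\ge v_*$ for every combination $X$ of split diagrams, and induct on the largest number of edges.

For $X=0$ the squared distance is $m_2=v_0\ge v_*$. In general, the split components of the letters of $X$ have fewer edges. The induction hypothesis and (8) give $u\ge s(v_*)=u_*$. Then (12) gives $\|Z-X\|^2\ge t(u_*)=v_*$.

The right side of (7) is nondecreasing in $v$. So every SP combination has error at least $e_*$, which proves the lower bound.

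**Step 7: Attainment.** Suppose $F$ has an exponential moment. Let $\tilde v$ be the infimum of $\|Z-X\|^2$ over split combinations. If $\tilde v=0$ we are done, so assume $\tilde v>0$.

Given $X$ at squared distance $v$, take $f=X+\psi(E+\zeta-X)$, where $\psi$ is a polynomial with $\mathbb E\psi=0$ and $\mathbb E\psi'=1$. Its Wick expansion is solid and has $c(f)=1$. Polynomials are dense in $L^2(F*\mathcal N(0,v))$, so $u=(f,f)'$ can approach $s(v)>0$. Approximating the odd function $2h_{\nu_u}/\Phi(\nu_u)$ by polynomials in (11) then gives split combinations whose squared distance approaches $t(u)$.

Both $s$ and $t$ are nondecreasing and upper semicontinuous, hence right-continuous. Thus $\tilde v\le t(s(\tilde v))$, and so $\tilde v=v_*$. The errors of $X$ and $f$ are orthogonal, so the error of their best convex combination approaches $e_*$. ∎

### D. Proof of Theorem 3

Put $a=1-\alpha$, so that $a^2=1-\kappa$.

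(a) Rotate so that the last $n-r$ rows of $\mathbf Z$ vanish. In $\mathbf Z+\sqrt u\,\mathbf G'$, project these rows onto the span of the first $r$ rows. The result has rank at most $r$, and the squared Frobenius error is $u\chi^2_{(n-r)^2}$.

By the Eckart–Young theorem, $\nu_u$ therefore dominates a measure $\nu'$ with mass $a$ and second moment at most $a^2u$. Applying (5) with $g(x)=x$,

$$\Phi(\nu_u)\ge a^3\Phi(\nu'/a)\ge\frac{a^2}{u},\qquad\text{so}\qquad t(u)\le\frac{\kappa}{1-\kappa}\,u.\tag{13}$$

Since $vI(v)=v/(v+s(v))$, a positive $v_*$ satisfies $v_*I(v_*)\le\kappa$. Hence $v_*\le\bar v$.

For $v>\bar v$ we have $u_*\le s(v)<v(1-\kappa)/\kappa$. Letting $v\downarrow\bar v$ and taking $\theta=\kappa$ in Theorem 1 proves (a).

(b) We show that (13) becomes an equality as $L\to\infty$; compare [5]. By scaling, take $u=1$. For almost every $x$, the boundary value $y$ of the Cauchy transform of $\nu_1$ satisfies

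$$x=\mathcal K(y)=\frac ay+y+\frac{\alpha}{y(1-L^2y^2)}.$$

The density is $p(x)=|\operatorname{Im}y|/\pi$.

Fix $\delta>0$. Where $|\operatorname{Im}y|\ge\delta$, the last term tends uniformly to zero. Imaginary parts then give $|y|^2=a+o(1)$, and real parts give $x=2\operatorname{Re}y+o(1)$. As $\delta$ is arbitrary,

$$\pi^2p(x)^2\le(a-x^2/4)_++o(1)$$

uniformly. Since $\int p=1$, it follows that $\limsup_L\Phi(\nu_1)\le a^2$.

If $vI(v)<\kappa$, we therefore have $t(s(v))>v$ for large $L$. Then $v_*\ge v$ and $e_*\ge v(1-vI(v))>(1-\kappa)v$. Take the supremum over such $v$. The last assertion follows from Theorem 2. ∎

### E. Proofs for Section 5

**Proof of Proposition 4.** Deleting observations only enlarges the feasible set, so we may assume $\rho<a^2$.

Let $\mathbf B$ be the indicator matrix of the corrupted entries. Let $\mathbf L=\sqrt n\,\mathbf U_r\mathbf V_r^\top$, formed from the singular vectors of $\mathbf Z$. It has a limit in $\mathcal G$ of squared norm $\alpha$, and $\Pi\mathbf L=0$. Put $\tau=(1-\rho)/\rho$ and $q=\kappa/(\tau a^2)<1$. Starting from $\mathbf D_0=\mathbf L$, iterate

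$$\mathbf N_k=(\mathbf B\circ\mathbf D_k)/\rho-\mathbf D_k,\qquad\mathbf D_{k+1}=\mathbf L-\frac{\Pi\mathbf N_k-a^2\mathbf N_k}{\tau a^2}.$$

By (6) and Lemma 3, the limits satisfy

$$D_k\in\mathcal G,\qquad N_k\perp\mathcal G,\qquad\|N_k\|^2=\tau\|D_k\|^2,\qquad\|D_{k+1}\|^2=\alpha+q\|D_k\|^2.$$

The same argument applied to differences shows that $\|D_{k+1}-D_k\|^2$ contracts by the factor $q$.

The matrix $\mathbf W=\mathbf D_k+\mathbf N_k$ is supported on the corrupted entries. Letting $n\to\infty$ and then $k\to\infty$,

$$\frac{\langle\mathbf L,\mathbf W\rangle}{n^2}\to\alpha,\qquad|\Pi\mathbf W|^2\to(1-q)^2a^2\tau\frac{\alpha}{1-q}=\frac{\alpha(a^2-\rho)}{\rho}.$$

The directional derivative of the nuclear norm at $\mathbf Z$ along $-\mathbf W$ is $\|\Pi\mathbf W\|_*-n^{-1/2}\langle\mathbf L,\mathbf W\rangle$. Since $\Pi\mathbf W$ has rank at most $n-r$, this derivative divided by $n^{3/2}$ is asymptotically at most

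$$\sqrt{a\alpha(a^2-\rho)/\rho}-\alpha.$$

This is negative exactly when $\rho>a^3$. A sufficiently large fixed $k$ therefore gives a feasible descent direction with probability tending to one. ∎

**Proof of Corollary 5.** The least mean squared error for estimating $E$ from $E+\sqrt v\,G$ is $v(1-vI(v))$. By Theorem 3(a), it suffices to find estimators whose error is at most $cv$ for all $v$, with a constant $c<a^2$.

1. At unit noise, soft thresholding at level $\lambda$ has risk at most $1+\lambda^2$ everywhere and at most $e^{-\lambda^2/2}$ at zero. Taking $\lambda^2=2\log(1/\rho)$ gives $c=2\rho\log(e/\rho)$.

2. Fix a small $\delta>0$, and choose a hard threshold whose risk at zero is below $\delta$. Its risk is bounded and continuous, and tends to one at infinity. It thus exceeds $1+\delta$ only when $\log(|E|/\sqrt v)$ lies in a fixed bounded interval. If the density bound is small enough, this interval contributes at most $\delta$, uniformly in $v$. This gives $c=\rho+3\delta<a^2$. ∎

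## REFERENCES

[1] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[2] T.-H. Oh, Y. Matsushita, I. S. Kweon, D. Wipf. Pseudo-Bayesian robust PCA: Algorithms and analyses. arXiv, 2015.

[3] J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

[4] Z. He, J. Ma, X. Yuan. Improved turbo message passing for compressive robust principal component analysis: Algorithm design and asymptotic analysis. *IEEE Trans. Inf. Theory*, 2025.

[5] Z. He, Q. Chen, J. Ma, H. Zhang, X. Yuan. Extensive-rank matrix denoising under i.i.d. non-Gaussian noise. arXiv:2611.29179.

[6] Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216.

[7] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[8] J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 2016.

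[9] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[10] A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv, 2022.

[11] G. Semerjian. Matrix denoising: Bayes-optimal estimators via low-degree polynomials. *J. Stat. Phys.*, 2024.

[12] D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.

[13] K. Ahn, D. Medarametla, A. Potechin. Graph matrices: Norm bounds and applications. arXiv, 2016.

[14] C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. arXiv, 2024.

[15] M. Anshelevich. Appell polynomials and their relatives. *IMRN*, 2004.

[16] E. Candès, C. Sing-Long, J. Trzasko. Unbiased risk estimates for singular value thresholding and spectral estimators. *IEEE Trans. Signal Process.*, 2013.

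[17] D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I and V. *Comm. Math. Phys.*, 1993; *Invent. Math.*, 1998.

[18] F. Benaych-Georges. Rectangular random matrices, related convolution. *Probab. Theory Relat. Fields*, 2009.

[19] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

[20] R. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.*, 1965.

[21] A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.
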